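# Exact and Approximate Recognition of Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov potential game (MPG), one function of the policies tracks the gain from every unilateral deviation. Many convergence guarantees in multi-agent reinforcement learning assume this property, yet the known conditions on rewards and transitions are only sufficient. Zhang, Ren and Li asked for a necessary and sufficient condition. We give one for every finite discounted Markov game. Rank tests on the transitions assign a coalition to each player at each state, and the game is an MPG exactly when one normal-form game per state has a potential compatible with these coalitions. The condition can be checked in deterministic polynomial time, and it is already forced by a potential for a single initial distribution. The proof adapts the reward elimination argument of Rolland et al. from inverse reinforcement learning. We then study the smallest $\alpha$ for which a game is $\alpha$-potential. For generic transitions we bound it above and below by explicit multiples of the same quantity. For arbitrary transitions, it is NP-hard to approximate within a factor $2^{|\mathcal S|^{1-\epsilon}}$.

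## 1 Introduction

Markov potential games are one of the few classes of general-sum Markov games in which independent learning provably approaches a Nash equilibrium [1, 2, 3, 4]. To apply these guarantees, one must know that the game at hand belongs to the class.

This is difficult because the definition concerns value functions on a continuum of policies. A game can have a potential at every stage without being an MPG, and an MPG can contain zero-sum stages [1]. Zhang, Ren and Li [2] list the identification of necessary and sufficient conditions as an important open direction. Guo et al. [5] name certification as one of two main obstacles to using MPGs, the other being the scarcity of provable examples.

We solve the problem with an idea from inverse reinforcement learning (IRL). Rolland et al. [6] observe one reward in several environments, subtract the Bellman equations so that the reward cancels, and decide identifiability from the rank of what remains. A Markov game supplies such environments by itself: every policy of the opponents puts a player in a different one, while the reward table stays fixed. We cancel the rewards between environments that differ at one state, and show that these comparisons have enough rank to determine the whole class of MPGs.

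The resulting condition gives a polynomial-time test and the dimension of the space of MPGs. It also explains why examples are scarce. Roughly, a player who can influence how often a state is visited must share the common objective at that state.

We then turn to the $\alpha$-potential relaxation of [5]. A quantitative version of the same argument estimates the best $\alpha$ for generic transitions. We also prove that, unless P = NP, no efficient estimate of comparable quality exists for all transitions.

## 2 Related work

Monderer and Shapley [7] characterized potential games by an identity on cycles of four profiles. Guo and Zhang [8] characterize dynamic potential games through a decomposition of the value functions and a symmetry of their second derivatives. These criteria are exact, but they quantify over all policies. Evaluating them at random policies gives a randomized test, but does not describe the games that pass it.

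Sufficient conditions on rewards and transitions appear in [1, 2, 9, 10] and, for population games, in [11]. The closest is Proposition 3.2 of Leonardos et al. [1]. It assumes that every stage game is a potential game. It further requires either action-independent transitions or a gradient condition on the discounted non-potential part of the rewards. We make neither assumption. That the class is restrictive has been observed informally, for instance in [12].

Definitions vary across this literature. We use that of [1]. The potential is required to be a discounted sum in [2], and only one initial state is considered in [4]. Our test covers these variants. For the parameter $\alpha$, Guo et al. [5] obtain upper bounds, both analytically and by semi-infinite linear programming. We know of no earlier lower bound in terms of rewards and transitions, and of no earlier hardness result.

Shaping terms were introduced in [13] and studied in games in [14]. Their elimination by means of several environments is due to Cao, Cohen and Szpruch [15], and its formulation as a rank condition to [6]. Neither of the last two papers considers games.

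### 2.1 Related work in economics and control

Slade [16] asked when an oligopoly behaves as if it maximized one objective. González-Sánchez and Hernández-Lerma [17] approach dynamic potential games through inverse optimal control and Euler equations. Hosseinirad et al. [18] show, in a scalar two-player setting, that linear quadratic potential games with full state feedback differ only slightly from identical-interest games. Their result is the closest precedent for Corollary 7.

## 3 Preliminaries

A Markov game has players $N=\{1,\dots,n\}$ with $n\ge2$, a finite state space $\mathcal S$, finite action sets $\mathcal A_i(s)$, transitions $T(\cdot|s,a)$, a discount factor $\gamma\in(0,1)$ and rewards $r_i(s,a)$. We write $\mathcal A(s)=\prod_i\mathcal A_i(s)$ and $\mathcal X(s)=\prod_i\Delta(\mathcal A_i(s))$. Subscripts $C$ and $-C$ refer to the players inside and outside $C\subseteq N$. Functions on $\mathcal A(s)$ are extended to $\mathcal X(s)$ by taking expectations.

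A profile $\pi\in\Pi$ of stationary policies selects $\pi(s)\in\mathcal X(s)$ at every state. Define the row vector
$$M(s,a)=e_s^\top-\gamma T(\cdot|s,a),$$
and let $M_\pi$ be the invertible matrix with rows $M(s,\pi(s))$. The value of a reward $r$ is
$$V^r(\pi)=M_\pi^{-1}r_\pi\in\mathbb R^{\mathcal S},\qquad r_\pi(s)=r(s,\pi(s)).$$
We abbreviate $V_i=V^{r_i}$. A reward of the form $(Mv)(s,a)=M(s,a)v$ is a *shaping term*. Its value is $v$ under every profile.

**Definition 1.** The game is a *Markov potential game* if there is $\Phi:\Pi\to\mathbb R^{\mathcal S}$ such that $V_i-\Phi$ is independent of $\pi_i$ for every $i$. Given an initial distribution $\rho$, the game is *$\rho$-potential* if there is $\Phi:\Pi\to\mathbb R$ such that $\rho^\top V_i-\Phi$ is independent of $\pi_i$ for every $i$.

When $\rho$ is given, we assume that every state can be reached from its support under some profile. The other states can be deleted without changing $\rho^\top V_i$.

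Let $\Delta_i$ denote the change in a function when player $i$ switches between two given strategies. We use the following result.

**Theorem 2** ([7], Theorem 2.8 and Corollary 2.9). *A game with arbitrary strategy sets and payoffs $J_i$ has an exact potential if and only if $\Delta_i\Delta_j(J_i-J_j)=0$ for all $i\ne j$, all profiles and all deviations.*

For a Markov game this is an infinite family of nonlinear identities. We will replace it by a finite condition on $T$, $\gamma$ and the rewards.

## 4 Exact and approximate recognition

We first characterize MPGs (Theorem 4) and draw three consequences (Corollaries 5–7). We then estimate how far a game is from having a potential (Theorem 9) and show the limits of such estimates (Theorem 10). All proofs are in Appendix A.

### 4.1 Exact potentials

Label one action $0$ in each $\mathcal A_i(s)$, arbitrarily, and let $\mathbf 0$ be the profile that always plays it. Set
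$$G=M_{\mathbf 0}^{-1},\qquad \kappa_{st}(a)=M(s,a)Ge_t,\qquad \bar r=r-MV^r(\mathbf 0).$$
Thus $\bar r$ is the advantage function of $\mathbf 0$. It satisfies $\bar r(s,0)=0$ and $V^{\bar r}=V^r-V^r(\mathbf 0)$. Also $\kappa_{st}(0)=\mathbb 1[s=t]$. For $t\neq s$, $\kappa_{st}(a)$ is the discounted number of visits to $t$ lost by playing $a$ once at $s$.

For any reward $d$, the vector $w(\pi)=M_{\mathbf 0}V^d(\pi)$ is the unique solution of
$$\sum_{t}\kappa_{st}(\pi(s))\,w_t(\pi)=d(s,\pi(s))\qquad\forall s\in\mathcal S.\tag{1}$$
If two profiles agree at $s$, subtracting their equations eliminates the reward:
$$\sum_{t}\kappa_{st}(\pi(s))\,\big(w_t(\pi)-w_t(\pi')\big)=0.\tag{2}$$
This is the step we take from [6].

Let $\pi^{s,x}$ play $x$ at $s$ and $0$ elsewhere. Then $\kappa_{ss}(x)=\det(M_{\pi^{s,x}}G)$. This determinant never vanishes on the connected set $\mathcal X(s)$ and equals $1$ at $0$, so $\kappa_{ss}>0$. We define the *local game* at $s$ as the normal-form game with payoffs
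$$u_{i,s}(a)=\frac{\bar r_i(s,a)}{\kappa_{ss}(a)},\qquad a\in\mathcal A(s).$$
By (1), it records the effect of changing the joint action at $s$ alone:
$$V_i(\pi^{s,a})-V_i(\mathbf 0)=u_{i,s}(a)\,Ge_s.\tag{3}$$

In an MPG every local game therefore has a potential. The converse fails, and the missing constraints are described by the following coalitions. For a function $f$ on $\mathcal A(s)$, let $[f]_C$ be the matrix of its values, with rows indexed by $a_C$ and columns by $a_{-C}$.

**Definition 3.** The *block* $B_i(s)$ is the smallest set $C\ni i$ with $\operatorname{rank}[\kappa_{ss}]_C=1$. (It exists by Lemma 11.)

For $s\ne t$, draw an *edge* $s\to t$ if $\kappa_{st}$ is not identically zero. Call it an *$i$-edge* if
$$\operatorname{rank}\begin{pmatrix}[\kappa_{ss}]_{B_i(s)}&[\kappa_{st}]_{B_i(s)}\end{pmatrix}\ge2.\tag{4}$$
Let $R_i$ be the set of last states of directed walks whose first edge is an $i$-edge. The *coalition* of player $i$ at $s$ is
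$$C_i(s)=\begin{cases}N&\text{if }s\in R_i,\\ B_i(s)&\text{otherwise.}\end{cases}$$

The coalitions do not depend on the rewards. Informally, $R_i$ contains the states whose visits player $i$ can influence. The block $B_i(s)$ contains the players whose effect on returning to $s$ cannot be factored apart from that of $i$.

**Theorem 4.** *For every finite Markov game and initial distribution $\rho$, the following are equivalent.*

1. *The game is $\rho$-potential.*
2. *The game is a Markov potential game.*
3. *For every state $s$ there is $p_s:\mathcal A(s)\to\mathbb R$ such that, for every $i$, the function $u_{i,s}-p_s$ is independent of the actions of all players in $C_i(s)$.*

The theorem needs no genericity, ergodicity or assumption on the stage games. Condition 3 involves finitely many linear equations at each state, which gives the following.

**Corollary 5.** *Given rational $\gamma$ and rational tables for $T$ and the rewards, one can decide in deterministic polynomial time whether the game is an MPG, and construct a potential if it is. For fixed $(T,\gamma)$, the reward profiles that form an MPG are a vector space of dimension*
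$$\sum_{s}\Big(|\mathcal A(s)|-1+\sum_{i}|\mathcal A_{-C_i(s)}(s)|\Big),\tag{5}$$
*where an empty product of action sets has one element.*

**Remark 1.** Finite-horizon games are included. Add the time $h$ to the state, divide the rewards at time $h$ by $\gamma^h$, and end in an absorbing state with zero reward. Average rewards are treated in Appendix C.

The dimension formula shows that the action-independence condition of [1] cannot be weakened.

**Corollary 6.** *Suppose that $|\mathcal A_i(s)|\geq2$ for all $i$ and $s$. Every reward profile whose stage games are all potential games forms an MPG if and only if $T(\cdot|s,a)$ is independent of $a$ at every state.*

Typical transitions are at the opposite extreme. Define the *influence margin*
$$\sigma=\min_{i,\,t}\ \max_{s\ne t,\ b\in\mathcal A_i(s)}\frac{|\kappa_{st}(b,0_{-i})|}{G(t,t)},$$
with $\sigma=0$ if there is only one state.

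**Corollary 7.** *If $\sigma>0$, the game is an MPG if and only if $\bar r_1=\dots=\bar r_n$, that is, if and only if every $r_i-r_j$ is a shaping term. If each player has at least two actions in at least two states, then for every $\gamma$ we have $\sigma>0$ for all $T$ outside a closed set of measure zero.*

**Remark 2.** Suppose that the same rewards form an MPG in two environments $M^1,M^2$ with positive margins. Suppose also that the matrix with rows $(M^1(s,a)\ \ M^2(s,a))$ has rank $2|\mathcal S|-1$, which is the identifiability condition of [6]. Its kernel is then spanned by $\big(\tfrac{1}{1-\gamma_1}\mathbf 1,-\tfrac1{1-\gamma_2}\mathbf 1\big)$. Since $r_i-r_j=M^1v^1=M^2v^2$ for some $v^1,v^2$, the rewards differ only by constants.

### 4.2 Approximate potentials

Since exact potentials are rare, one may hope that approximate ones are common.

**Definition 8** (after [5]). Let $\alpha^*$ be the infimum of all $\alpha$ for which some $\Phi:\Pi\to\mathbb R^{\mathcal S}$ satisfies $\|\Delta_i(V_i-\Phi)\|_\infty\le\alpha$ for all players, profiles and deviations.

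In [5] the infimum is taken over a bounded equicontinuous family of functions. We impose no such restriction. The potentials in our upper bounds are explicit value functions or polynomials.

**Theorem 9.** *Let $\delta=\max_{i,k}\|\bar r_i-\bar r_k\|_\infty$. Then*
$$\frac{\sigma}{16n}\,\delta\ \le\ \alpha^*\ \le\ \frac{2}{1-\gamma}\,\delta.$$

The upper bound is the familiar estimate for perturbed team games (compare [5], Proposition 4.3). The lower bound is its converse: when $\sigma/n$ is not small, a game has small $\alpha^*$ only if its rewards nearly coincide after shaping. When $\sigma>0$, one matrix inversion thus determines $\alpha^*$ within a factor $32n/(\sigma(1-\gamma))$.

Corollary 5 decides whether $\alpha^*=0$ for all transitions, because $\alpha^*=0$ implies the identities of Theorem 2. Estimating a nonzero value is much harder.

**Theorem 10.** *Fix a rational $\gamma\in(0,1)$ and $\epsilon\in(0,1)$. It is NP-hard to approximate $\alpha^*$ within a factor $2^{|\mathcal S|^{1-\epsilon}}$. This holds for two players, rewards in $\{0,1\}$ and at most two joint actions per state.*

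## 5 Examples

The following games can be checked by hand. All choices are binary.

**A game with an exit.** In Example 2 of [1], two players stay in a state $s$ if they play $(0,0)$. Otherwise they move to an absorbing state with one action and zero reward. Here $\kappa_{ss}(a)$ is proportional to $1-\gamma\mathbb 1[a=(0,0)]$, a matrix of rank $2$. Both coalitions at $s$ are $\{1,2\}$, so the game is an MPG exactly when $r_1(s,\cdot)-r_2(s,\cdot)$ is a multiple of this function. The payoffs in [1] have differences $(3,1,-1,-3)$ and fail the test.

**An intermediate coalition.** Take three players, who stay in $s$ if $a_1=a_2=1$ and exit otherwise. Then $\kappa_{ss}=1-\gamma a_1a_2$ and no edge enters $s$. Hence $C_1(s)=C_2(s)=\{1,2\}$ and $C_3(s)=\{3\}$. Let $r_2=r_3=0$.

For $r_1(s,a)=(1-\gamma a_1a_2)a_3$, condition 3 holds with $p_s=0$. This is an MPG whose stage game has no potential and whose rewards do not differ by shaping terms.

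For $r_1(s,a)=(1-\gamma a_1a_2)a_2$, the local game still has the potential $0$, but $u_{1,s}=a_2$ depends on a member of $C_1(s)$. This game has a potential over deterministic policies and is not an MPG.

**Decoupled dynamics.** Let $\mathcal S=\{0,1\}^2$ and let the next state equal the joint action, so that each of two players controls one coordinate. Then
$$\kappa_{ss}(a)=1+\gamma\mathbb 1[s=(0,0)]-\gamma\mathbb 1[a=s]$$
has rank $2$ at every state. The game is an MPG exactly when $r_1-r_2=v(s)-\gamma v(a)$ for some $v$. Even $r_i(s,a)=s_i$ fails this test. Thus two unrelated control problems need not form an MPG when policies can read the joint state.

## 6 Conclusion

We gave a necessary and sufficient condition on rewards and transitions for a finite Markov game to be a potential game, and showed that it can be checked in polynomial time. The best approximation parameter can be estimated when each player influences each state, but is hard to estimate in general. Two limitations remain.

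**Policies that see only part of the state.** Our proof changes a policy at one state while fixing it elsewhere. This is not possible with local observations. For those policy classes condition 3 remains sufficient, but the last example shows that it is not necessary.

**Succinct games.** The running time is polynomial in the size of the tables, which can be exponential in $n$. We do not address compactly represented games.

## References

[1] S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. ICLR, 2022. arXiv:2106.01969.

[2] R. Zhang, Z. Ren, N. Li. Gradient play in stochastic games: stationary points, convergence, and sample complexity. arXiv:2106.00198.

[3] D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. ICML, 2022.

[4] Z. Song, S. Mei, Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? ICLR, 2022.

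[5] X. Guo, X. Li, C. Maheshwari, S. Sastry, M. Wu. Markov α-potential games. arXiv:2305.12553.

[6] P. Rolland, L. Viano, N. Schürhoff, B. Nikolov, V. Cevher. Identifiability and generalizability from multiple experts in inverse reinforcement learning. NeurIPS, 2022.

[7] D. Monderer, L. Shapley. Potential games. Games and Economic Behavior 14, 1996.

[8] X. Guo, Y. Zhang. Towards an analytical framework for dynamic potential games. arXiv:2310.02259.

[9] S. Valcarcel Macua, J. Zazo, S. Zazo. Learning parametric closed-loop policies for Markov potential games. ICLR, 2018.

[10] D. Mguni et al. Learning in nonzero-sum stochastic games with potentials. ICML, 2021.

[11] X. Liu, K. Zhang, R. Yao. Markov population potential game: an alternative framework for Markovian traffic assignment. arXiv:2611.15482.

[12] A. Barakat, I. Panageas, A. Varvitsiotis. Convex Markov games and beyond. arXiv:2602.12181.

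[13] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[14] S. Devlin, D. Kudenko. Theoretical considerations of potential-based reward shaping for multi-agent systems. AAMAS, 2011.

[15] H. Cao, S. Cohen, Ł. Szpruch. Identifiability in inverse reinforcement learning. NeurIPS, 2021.

[16] M. Slade. What does an oligopoly maximize? Journal of Industrial Economics 42, 1994.

[17] D. González-Sánchez, O. Hernández-Lerma. Discrete-Time Stochastic Control and Dynamic Potential Games. Springer, 2013.

[18] S. Hosseinirad, G. Salizzoni, A. Alian Porzani, M. Kamgarpour. On linear quadratic potential games. arXiv:2305.13476.

[19] M. Garey, D. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. Theoretical Computer Science 1, 1976.

[20] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. SIAM Journal on Computing 35, 2006.

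## A Proofs

### A.1 Proof of Theorem 4

Call a function $f$ on $\mathcal A(s)$ *$i$-neutral* if $f(x)/\kappa_{ss}(x)$ is independent of $x_i$ on $\mathcal X(s)$.

**Lemma 11.** *The block $B=B_i(s)$ is well defined, and the following are equivalent:*

*(a) $f$ is $i$-neutral;*

*(b) $\operatorname{rank}\big([\kappa_{ss}]_B\ \ [f]_B\big)=1$;*

*(c) $f(a)/\kappa_{ss}(a)$ is independent of $a_B$ on $\mathcal A(s)$.*

*Proof.* Identify $f$ with the polynomial $\sum_af(a)\prod_jx_{j,a_j}$, which is homogeneous of degree one in each group of variables $x_j$. Factor $\kappa_{ss}$ into irreducible real polynomials. Each factor is homogeneous in each group, and degrees add. Every group therefore occurs in exactly one factor, so the factors partition $N$.

The matrix $[\kappa_{ss}]_C$ has rank one exactly when $\kappa_{ss}$ is the product of a form in $x_C$ and a form in $x_{-C}$. By unique factorization, this means that $C$ is a union of parts. So $B$ is the part containing $i$, and $\kappa_{ss}=g(x_B)h(x_{-B})$ with $g$ irreducible.

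Since $\kappa_{ss}>0$, both (b) and (c) say that $f=g(x_B)\tilde f(x_{-B})$ for a multilinear form $\tilde f$. This implies (a).

Conversely, (a) gives
$$f(x)\,\kappa_{ss}(0,x_{-i})=f(0,x_{-i})\,\kappa_{ss}(x)$$
on $\mathcal X(s)$, where $0$ is the reference action of player $i$. By homogeneity in each group, this holds for all positive $x$, and hence as a polynomial identity. The prime $g$ involves $x_i$, so it does not divide the nonzero polynomial $\kappa_{ss}(0,x_{-i})$. Thus $g$ divides $f$. Comparing degrees shows that the quotient is a multilinear form in $x_{-B}$. ∎

In particular, $s\to t$ is an $i$-edge exactly when $\kappa_{st}$ is not $i$-neutral. The next lemma is the main step.

**Lemma 12.** *Let $d$ be a reward with $d(s,0)=0$ for all $s$. Then $V^d$ is independent of $\pi_i$ if and only if $d(s,\cdot)=0$ for $s\in R_i$ and $d(s,\cdot)$ is $i$-neutral for $s\notin R_i$.*

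*Proof.* Let $w(\pi)$ solve (1), and let $K(\pi)=M_\pi G$ be the invertible matrix of that system.

*Sufficiency.* No edge leaves $R_i$, so $K(\pi)$ is block triangular with invertible diagonal blocks. Since $d$ vanishes on $R_i$, so does $w$. The remaining coordinates are the unique solution of
$$\sum_{t\notin R_i}\frac{\kappa_{st}(\pi(s))}{\kappa_{ss}(\pi(s))}\,w_t=\frac{d(s,\pi(s))}{\kappa_{ss}(\pi(s))},\qquad s\notin R_i.$$
Every $i$-edge ends in $R_i$, so neither side has a coefficient that depends on $\pi_i$. Hence $w$ and $V^d=Gw$ are independent of $\pi_i$.

*Necessity.* Let $Z$ be the set of states $t$ for which $w_t$ is not identically zero on $\Pi$. Each $w_t$ is a rational function without poles on the convex set $\Pi$. Therefore
$$\Pi^\circ=\{\pi: w_t(\pi)\ne0\text{ for all }t\in Z\}$$
is dense in $\Pi$. Fix a state $s$ and a profile $\pi\in\Pi^\circ$, and put $x=\pi(s)$ and $Z'=Z\setminus\{s\}$.

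We claim that the functions $1$ and $(w_t)_{t\in Z'}$ are linearly independent on the set of profiles that play $x$ at $s$.

For $t\in Z'$, let $\pi^t$ be $\pi$ with the joint action at $t$ reset to $0$, and let $z^t=w(\pi)-w(\pi^t)$. Row $t$ of (1) gives $w_t(\pi^t)=0$, so $z^t\ne0$. By (2), $K(\pi)z^t$ vanishes outside row $t$. It is thus a nonzero multiple of $e_t$, and the vectors $(z^t)_{t\in Z'}$ are linearly independent.

These vectors are supported on $Z$, and they all satisfy equation (2) at $s$. Since $\kappa_{ss}(x)>0$, that equation expresses their $s$-coordinate as one fixed linear function of their coordinates in $Z'$. Their restrictions to $Z'$ are therefore independent, and form a basis of $\mathbb R^{Z'}$. An affine function of $(w_t)_{t\in Z'}$ that vanishes at $\pi$ and at every $\pi^t$ must then be zero. This proves the claim.

There are now two cases.

- Suppose $s\notin Z$. Row $s$ of (1) reads $\sum_{t\in Z'}\kappa_{st}(x)w_t=d(s,x)$ at every profile that plays $x$ at $s$. By the claim, $d(s,x)=0$ and $\kappa_{st}(x)=0$ for $t\in Z$.

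- Suppose $s\in Z$, and let $x'$ differ from $x$ only in the component of player $i$. Replacing $x$ by $x'$ at $s$ leaves $w$ unchanged. Divide the two versions of row $s$ by their diagonal coefficients and subtract. At every profile that plays $x$ at $s$, this gives
$$\sum_{t\in Z'}\left(\frac{\kappa_{st}(x)}{\kappa_{ss}(x)}-\frac{\kappa_{st}(x')}{\kappa_{ss}(x')}\right)w_t=\frac{d(s,x)}{\kappa_{ss}(x)}-\frac{d(s,x')}{\kappa_{ss}(x')}.$$
By the claim, every coefficient and the right-hand side vanish.

As $\pi$ ranges over $\Pi^\circ$, the point $x$ ranges over a dense subset of $\mathcal X(s)$. By continuity, both conclusions hold for all $x$.

Consequently $d(s,\cdot)$ is zero outside $Z$ and $i$-neutral everywhere. Moreover, an edge that ends in $Z$ starts in $Z$ and is not an $i$-edge. Tracing a walk backwards shows that no walk ending in $Z$ contains an $i$-edge. Hence $R_i\cap Z=\emptyset$, and $d$ vanishes on $R_i$. ∎

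We now prove the theorem. The implication 2 ⇒ 1 is immediate.

**3 ⇒ 2.** Subtract a constant so that $p_s(0)=0$, and set $\phi(s,a)=\kappa_{ss}(a)p_s(a)$. The reward $d_i=\bar r_i-\phi$ equals $\kappa_{ss}\,(u_{i,s}-p_s)$ at $s$. If $s\in R_i$, then $u_{i,s}-p_s$ is constant, hence zero. Otherwise $d_i(s,\cdot)$ is $i$-neutral by Lemma 11. By Lemma 12,
$$V_i-V^\phi=V_i(\mathbf 0)+V^{d_i}$$
is independent of $\pi_i$. So $V^\phi$ is a potential.

**2 ⇒ 3.** Normalize $\Phi(\mathbf 0)=0$. The function $U_i=V_i-V_i(\mathbf 0)-\Phi$ is independent of $\pi_i$ and vanishes at $\mathbf 0$. Put $D_i(s,\pi)=M(s,\pi(s))U_i(\pi)$. Since $U_i-U_j=V^{\bar r_i-\bar r_j}$, we have
$$D_i(s,\pi)=M(s,\pi(s))U_j(\pi)+(\bar r_i-\bar r_j)(s,\pi(s))\qquad\text{for every }j.$$
The right-hand side depends on $\pi_j$ only through $\pi_j(s)$, and does so linearly. As this holds for all $j$, we have $D_i(s,\pi)=d_i(s,\pi(s))$ for a reward $d_i$ with $d_i(s,0)=0$. Thus $U_i=V^{d_i}$, and Lemma 12 applies to $d_i$.

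The same identity shows that $p_s=(\bar r_i-d_i)(s,\cdot)/\kappa_{ss}$ does not depend on $i$. By Lemmas 11 and 12, $u_{i,s}-p_s=d_i(s,\cdot)/\kappa_{ss}$ is zero if $s\in R_i$, and is independent of $a_{B_i(s)}$ otherwise. This is condition 3.

**1 ⇒ 2.** Fix $i\ne j$ and let $d=r_i-r_j$. By Theorem 2, we know that $\rho^\top\Delta_i\Delta_jV^d=0$, and we must show that $\Delta_i\Delta_jV^d=0$. By continuity it suffices to treat fully mixed policies. By telescoping, we may also assume that $i$ deviates at a single state $s$ and $j$ at a single state $t$.

Let $\pi$ be the starting profile, and put $v=V^d(\pi)$, $H=M_\pi^{-1}$ and $\mu=\rho^\top H$. All entries of $\mu$ are positive, because $\pi$ is fully mixed and all states are reachable.

Let $V(\xi,\eta)$ be the value of $d$ when the two players move fractions $\xi,\eta\in[0,1]$ of the way to their new policies. Put $z=M_\pi(V(\xi,\eta)-v)$. The reward cancels at every state where the profile is unchanged, so $z$ is supported on $\{s,t\}$.

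If $s=t$, then $V-v=z_sHe_s$ and $\rho^\top(V-v)=\mu_sz_s$. The mixed difference of $z_s$ is zero, and hence so is that of $V$.

Suppose $s\ne t$. Row $s$ of $M_\pi$ changes by $\xi M'$ and the reward at $s$ by $\xi d'$, for a fixed row vector $M'$ and scalar $d'$. The Bellman equation at $s$ becomes
$$z_s=\hat\xi\,(P+bz_t),\qquad \hat\xi=\frac{\xi}{1+\xi M'He_s},\quad P=d'-M'v,\quad b=-M'He_t.$$
The denominator is the ratio of the determinants of two Bellman matrices, so it is nonzero. In the same way, $z_t=\hat\eta\,(Q+cz_s)$, where $\hat\eta$ depends only on $\eta$ and $Q,c$ are constants. For small $\xi,\eta$ we obtain
$$z_s=\frac{P\hat\xi+bQ\,\hat\xi\hat\eta}{1-bc\,\hat\xi\hat\eta},\qquad z_t=\frac{Q\hat\eta+cP\,\hat\xi\hat\eta}{1-bc\,\hat\xi\hat\eta}.$$
The hypothesis says that $\mu_sz_s+\mu_tz_t=\mu_sP\hat\xi+\mu_tQ\hat\eta$. Clearing the denominator and dividing by $\hat\xi\hat\eta$ gives
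$$\mu_s\,bQ+\mu_t\,cP+bc\,(\mu_sP\hat\xi+\mu_tQ\hat\eta)=0$$
on an open set of pairs $(\hat\xi,\hat\eta)$. Hence $bcP=0$ and $\mu_sbQ+\mu_tcP=0$. The first equation gives $(bQ)(cP)=0$, and the second then forces $bQ=cP=0$.

It follows that $z_s=P\hat\xi$ and $z_t=Q\hat\eta$ solve the Bellman equations for all $\xi,\eta\in[0,1]$. By uniqueness,
$$V(\xi,\eta)=v+P\hat\xi\,He_s+Q\hat\eta\,He_t,$$
whose mixed difference is zero. ∎

### A.2 Proof of Corollary 5

Since $i\in C_i(s)$, a function $p_s$ that satisfies condition 3 is a potential of the local game. With $p_s(0)=0$, it must therefore be
$$p_s(a)=\sum_{k=1}^n\big[u_{k,s}(a_1,\dots,a_k,0,\dots,0)-u_{k,s}(a_1,\dots,a_{k-1},0,\dots,0)\big].\tag{6}$$
The procedure of Appendix B checks this candidate, so it is correct by Theorem 4.

For the running time, a player with one action at $s$ forms a singleton block. The remaining players have at most $|\mathcal A(s)|$ subsets, so all blocks can be found by enumeration. The other steps are one rational matrix inversion and polynomially many inner products, rank tests, graph searches and comparisons. All numbers have polynomial bit length.

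For the dimension, $r_i$ corresponds linearly and bijectively to the vector $V_i(\mathbf 0)$ together with functions $u_{i,s}$ vanishing at $0$. Under condition 3, the free parameters at $s$ are:

- the function $p_s$, with $|\mathcal A(s)|-1$ parameters;
- for each $i$, the function $u_{i,s}-p_s$, with $|\mathcal A_{-C_i(s)}(s)|-1$ parameters;
- for each $i$, the $s$-coordinate of $V_i(\mathbf 0)$.

By (6), the rewards determine these parameters. Adding them gives (5). ∎

### A.3 Proof of Corollary 6

If the transitions are action-independent, then $\kappa_{st}=\mathbb 1[s=t]$ and $C_i(s)=\{i\}$. The local games are the stage games up to constants, so the MPGs are exactly the games whose stages are all potential games. In particular, the latter space has dimension (5) with $C_i(s)=\{i\}$.

Conversely, suppose that for some $T$ all such games are MPGs. Enlarging a coalition strictly decreases (5), so $C_i(s)=\{i\}$ for all $i$ and $s$. As $n\geq 2$, every $R_i$ is empty, and there is no $i$-edge for any $i$.

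For $t\ne s$, the ratio $\kappa_{st}/\kappa_{ss}$ is then independent of every player's action, and it vanishes at $0$. Hence $M(s,a)G=\kappa_{ss}(a)e_s^\top$, that is, $M(s,a)=\kappa_{ss}(a)M(s,0)$. The entries of $M(s,a)$ and of $M(s,0)$ both sum to $1-\gamma$. So $\kappa_{ss}(a)=1$ and $T(\cdot|s,a)=T(\cdot|s,0)$. ∎

### A.4 Proof of Corollary 7

If $s\neq t$ and $\kappa_{st}(b,0_{-i})\neq0$, then $\kappa_{st}$ is not $i$-neutral, because $\kappa_{st}(0)=0$. So $\sigma>0$ implies $R_i=\mathcal S$ for all $i$. Condition 3 then says that the functions $u_{i,s}$ coincide, that is, $\bar r_1=\dots=\bar r_n$. The kernel of $r\mapsto\bar r$ consists exactly of the shaping terms.

For genericity, fix $i$ and $t$, and choose $s\ne t$ and $b\in\mathcal A_i(s)\setminus\{0\}$. We have
$$\kappa_{st}(b,0_{-i})=\gamma\big(T(\cdot|s,0)-T(\cdot|s,(b,0_{-i}))\big)Ge_t.$$
The vector $Ge_t$ depends only on the reference rows of $T$. It is not constant, since $M_{\mathbf 0}Ge_t=e_t$ while $M_{\mathbf 0}\mathbf 1=(1-\gamma)\mathbf 1$. With the reference rows fixed, the expression vanishes only when $T(\cdot|s,(b,0_{-i}))$ lies in a proper hyperplane section of the simplex.

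By Fubini's theorem and a finite union over $(i,t)$, the set $\{\sigma=0\}$ has measure zero. It is closed because $\sigma$ is continuous. ∎

### A.5 Proof of Theorem 9

For the upper bound, take $\Phi=V_1$. Up to a constant vector, $V_i-\Phi$ equals $V^{\bar r_i-\bar r_1}$, whose norm is at most $\delta/(1-\gamma)$.

For the lower bound, let $\Phi$ satisfy Definition 8 with parameter $\alpha$. Writing $V_i-V_j=(V_i-\Phi)-(V_j-\Phi)$ gives
$$\|\Delta_i\Delta_j(V_i-V_j)\|_\infty\le4\alpha.\tag{7}$$
Fix a state $t$, players $i\ne j$, and $a,a'\in\mathcal A(t)$ that differ only in the action of $j$. By (3),
$$z:=(V_i-V_j)(\pi^{t,a'})-(V_i-V_j)(\pi^{t,a})=\lambda\,Ge_t,$$
where $\lambda=(u_{i,t}-u_{j,t})(a')-(u_{i,t}-u_{j,t})(a)$.

We may assume $\sigma>0$. Choose $s\neq t$ and $b$ with $|\kappa_{st}(b,0_{-i})|\ge\sigma G(t,t)$. Let $\tilde z$ be the same difference as $z$, after player $i$ switches to $b$ at $s$ in both profiles. By (7), $\|z-\tilde z\|_\infty\le4\alpha$. The two modified profiles agree at $s$, so the reward cancels there and $M(s,(b,0_{-i}))\tilde z=0$. Therefore
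$$|\lambda|\,\sigma G(t,t)\le\big|M(s,(b,0_{-i}))(z-\tilde z)\big|\le4(1+\gamma)\alpha\le8\alpha.$$

For any $i,k$, write $u_{i,t}-u_{k,t}=(u_{i,t}-u_{j,t})-(u_{k,t}-u_{j,t})$. When player $j$ changes action, this difference moves by at most $16\alpha/(\sigma G(t,t))$. It is zero at $0$, and every joint action is reached from $0$ in at most $n$ such changes.

Finally, $0<\kappa_{tt}(a)\le G(t,t)$ because $G$ has nonnegative entries. Multiplying by $\kappa_{tt}(a)$ gives $\delta\le16n\alpha/\sigma$. ∎

### A.6 Proof of Theorem 10

We reduce from computing the maximum cut of an unweighted graph, which is NP-hard [19]. Encoding a cut by a bilinear form is standard (see [20]), as is amplifying a gap by taking products.

Take a graph with $m\ge1$ edges, no isolated vertices and maximum cut $c$. Orient its edges arbitrarily.

**One gadget.** A gadget has two entrances and two exits, each labelled $+$ or $-$. In between, it has one state per vertex, one waiting state, and two states $(e,+)$, $(e,-)$ per edge.

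- Entrance $+$ leads to vertex $v$ with probability $\deg(v)/2m$. There player 2 chooses a sign $\theta$, and an incident edge $e$ is drawn uniformly. The next state is $(e,\theta)$ if $v$ is the tail of $e$, and $(e,-\theta)$ otherwise.
- Entrance $-$ leads to the waiting state, and then to a uniformly random edge state.
- At each edge state, player 2 chooses an exit.

Let $x_v\in[-1,1]$ be the expected sign at $v$, and let $y_{e,\pm}$ be the probability of choosing exit $+$ at $(e,\pm)$. For $e=(v,v')$, the state $(e,\pm)$ is reached with probability $\frac1{2m}\pm\frac{x_v-x_{v'}}{4m}$ from entrance $+$, and with probability $\frac1{2m}$ from entrance $-$. The probabilities of reaching exit $+$ from the two entrances thus differ by
$$f=\frac1{4m}\sum_{e=(v,v')}(x_v-x_{v'})(y_{e,+}-y_{e,-}).$$
Maximizing over $y$ gives $\frac1{4m}\sum_e|x_v-x_{v'}|$. This is convex in $x$, so it is largest at a sign vector, and its maximum is $c/2m$. By symmetry, the range of $f$ is $[-c/2m,\,c/2m]$.

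**The game.** Chain $k$ gadgets, identifying the exits of each with the entrances of the next. Add a start state at which player 1 chooses the first entrance, and let the last exits lead to an absorbing state. Set $r_1=1$ at the last exit $+$, and let all other rewards be zero.

The differences $f$ multiply along the chain. If player 1 chooses entrance $+$ with probability $q$, the value of player 1 at the start state is
$$qF(\pi_2)+F_0(\pi_2),\qquad F=\gamma^{3k+1}f_1\cdots f_k,$$
for some function $F_0$. The range of $F$ is $[-F^*,F^*]$, where $F^*=\gamma^{3k+1}(c/2m)^k$.

Some mixed difference of $V_1-V_2$ equals $2F^*$, so (7) gives $\alpha^*\ge F^*/2$. Conversely, take $\Phi=\frac12(q-\frac12)F$ at the start state and $\Phi=0$ elsewhere. At the start state, the error of either player is at most $F^*/2$. From any other state, player 1 has no further choice and $V_2=0$, so the error is zero. Hence
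$$\alpha^*=\tfrac12\,\gamma^{3k+1}\,(c/2m)^k.$$

**The gap.** The game has at most $11km$ states. Distinct values of $c\in\{1,\dots,m\}$ give values of $\alpha^*$ whose ratio is at least $(1+1/m)^k\ge2^{k/m}$. Take the least $k$ with $k^\epsilon>22m^2$, which is polynomial in $m$. Then $2|\mathcal S|^{1-\epsilon}<k/m$, so an estimate of $\alpha^*$ within a factor $2^{|\mathcal S|^{1-\epsilon}}$ determines $c$. ∎

## B Algorithm details

**Potential test.** The input is $T$, $\gamma$ and $r_1,\dots,r_n$.

1. Choose reference actions. Compute $G$, the functions $\kappa_{st}$ and the local games $u_{i,s}$.
2. Compute each block $B_i(s)$ from the ranks of the matrices $[\kappa_{ss}]_C$.
3. Find the $i$-edges with (4). Compute $R_i$ by graph search, and form $C_i(s)$.
4. Compute $p_s$ with (6).
5. If some $u_{i,s}-p_s$ depends on the action of a player in $C_i(s)$, reject.
6. Otherwise accept, and return the table $\phi(s,a)=\kappa_{ss}(a)p_s(a)$, which specifies the potential $V^\phi$.

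## C Extension to average rewards

The proof of Theorem 4 uses only two properties of the rows $M(s,a)$. Every $M_\pi$ is invertible, and $\rho^\top M_\pi^{-1}$ is positive when $\pi$ is fully mixed.

Suppose that the transition matrix $T_\pi$ is irreducible for every profile, with stationary distribution $\mu_\pi$. Fix a state $s_0$ and redefine
$$M(s,a)=e_s^\top-T(\cdot|s,a)+e_{s_0}^\top.$$
Then $\mu_\pi^\top M_\pi=e_{s_0}^\top$. If $M_\pi v=0$, it follows that $v(s_0)=0$ and $T_\pi v=v$, so $v=0$ by irreducibility. Thus $M_\pi$ is invertible and $e_{s_0}^\top M_\pi^{-1}=\mu_\pi^\top$ is positive.

With $\rho=e_{s_0}$, the payoff $\rho^\top M_\pi^{-1}r_\pi$ is the long-run average reward. Consequently, the average-reward game has an exact potential if and only if condition 3 holds for this choice of $M$, and the test of Appendix B applies unchanged.
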